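# Bootstrapping Fisher Market and Pacing Equilibria without Losing Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liao and Kroer (2024a) developed bootstrap inference for the linear Fisher market (LFM) and first-price pacing equilibrium (FPPE). Their procedures use the losing bids on all $t$ sampled items, but an equilibrium displays only multipliers, prices and allocations. We determine how far this data requirement can be reduced. Our lower bounds hold at every market with a fixed number of non-degenerate buyers whose values have a continuous density, bounded above and below, on a cube. No bootstrap computed from the equilibrium alone is consistent in all such markets. For linear combinations of log multipliers and revenue, we find the smallest length that a valid confidence interval can guarantee with probability tending to one. It is set by the largest standard error obtainable by merging buyers. For one multiplier among $n$ symmetric buyers with independent uniform values, the variance is inflated by exactly $n^2+n-1$. When validity is required along all market sequences whose Hessian stabilizes at scale $t^{-1/2}$, opening all bids in $O(\sqrt t)$ adaptively chosen auctions leaves this length unchanged. Any larger order restores the full-data length.

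## 1 Introduction

The bootstrap measures sampling error by recomputing an estimate on perturbed data. To recompute a market equilibrium, one must know who would have won each item at slightly different multipliers. That information lies in the losing bids.

LFM is a standard model of fair allocation, and FPPE describes budget management in first-price advertising auctions (Conitzer et al., 2022). Liao and Kroer (2024a) set the goal of estimating the limit distribution of the multipliers from one observed equilibrium. Their bootstraps either solve reweighted markets or difference the objective to estimate its Hessian. Both approaches use the underlying valuations. An analyst who holds only transaction records can use neither.

Two exceptions are known. Inference on Nash social welfare needs only prices, and the Hessian needs no losing bids when a bid-gap condition removes close competition (Liao, Gao and Kroer, 2023; Liao et al., 2024). We ask what is possible when buyers do compete. Our analyst sees the whole equilibrium and may *audit* $k$ auctions, which reveals all their bids.

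We make three contributions. The lower bounds hold at every full-support market (Definition 1) without degenerate buyers.

**We find the worst variance compatible with the law of winners and prices.** It is a maximum $\bar\sigma^2$ over ways of merging buyers (Theorem 1). Within our class of targets it strictly exceeds the true variance $\sigma_*^2$ in full-support markets, except when the target is the optimal value of the Eisenberg–Gale program.

**We show that this worst case cannot be avoided.** With boundedly many audits, no bootstrap is consistent in every fixed market (Theorem 2). With $O(\sqrt t)$ audits, no interval that is valid along regular sequences (Definition 2) can guarantee a length below the one given by $\bar\sigma$ (Theorem 3).

**We give matching procedures** (Theorem 4). The length and both audit thresholds are therefore sharp.

| Coverage required | Optimum is $z\bar\sigma$ | Optimum is $z\sigma_*$ |
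|---|---|---|
| In each fixed market (intervals centered at the plug-in estimate) | $k=O(1)$ | $k\to\infty$ |
| Along regular sequences (all intervals) | $k=O(\sqrt t)$ | $k/\sqrt t\to\infty$ |

*Table 1. The infimum of the half-lengths, times $\sqrt t$, that can be guaranteed with probability tending to one.*

**Notations.** We fix $\alpha\in(0,1)$ and let $z$ be the $1-\alpha/2$ standard normal quantile. The $i$-th unit vector is $e_i$, and $b(S)=\sum_{i\in S}b_i$. A bootstrap is *consistent* if its conditional law converges to the target law in probability, in the bounded Lipschitz metric. Constants $C$ may change from line to line. Related work is discussed in Appendix A.

## 2 Review of Fisher Market and FPPE

### 2.1 Equilibria

Fix $n\ge2$ buyers with budgets $b_i>0$. A *market* is a law $P$ for the value vector $v\in[0,\bar v]^n$ of an item, with $\mathbb E v_i>0$ for all $i$. We work with log multipliers $y=\log\beta$, so buyer $i$ bids $e^{y_i}v_i$. Put
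$$R_P(y)=\mathbb E\max_i e^{y_i}v_i,\qquad H_P(y)=R_P(y)-b^\top y .$$
The function $H_P$ is the dual Eisenberg–Gale (EG) objective. The equilibrium $y^*=y^*(P)$ is its unique minimizer, over $\mathbb R^n$ in LFM and over $(-\infty,0]^n$ in FPPE (see Liao and Kroer, 2024a, Section 2). Equilibrium revenue is $R_P(y^*)$.

The finite market replaces $P$ by the empirical law of $t$ independent items $v^1,\dots,v^t$. It has log multipliers $y^\gamma$, prices $p^\tau=\max_i e^{y_i^\gamma}v_i^\tau$ and allocations $x^\tau$. Each item is divided among its highest bidders. Every buyer spends its budget, except that in FPPE a buyer with $y_i^\gamma=0$ may spend less.

Let $X(v,y)$ be the payment vector of an item. Its entry for the highest bidder is the price, and its other entries vanish. Ties go to the smallest index. The entry $X_i$ is nondecreasing in $y_i$ and nonincreasing in the other coordinates.

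### 2.2 Smoothness Assumptions

The following two assumptions are those of Liao and Kroer (2024a).

**Assumption 1 (SMO).** $R_P$ is twice continuously differentiable near $y^*$.

**Assumption 2 (SCS).** In FPPE, every buyer with $y_i^*=0$ has budget left over.

Let $I=\{i:y_i^*<0\}$ be the paced buyers in FPPE, and let $I=[n]$ in LFM. Expected spending is $s(y)=\nabla R_P(y)=\mathbb EX(v,y)$, and $s_i(y^*)=b_i$ on $I$. Define the *tie weights* $w_{ij}(y)=-\partial_js_i(y)\ge0$ for $i\ne j$, and put $w^*=w(y^*)$. Since $s(y+a\mathbf 1)=e^as(y)$,
$$\nabla^2R_P(y)=\operatorname{Diag}(s(y))+\sum_{i<j}w_{ij}(y)(e_i-e_j)(e_i-e_j)^\top. \tag{1}$$
For any nonnegative symmetric weights $w$, write
$$A(w)=\operatorname{Diag}(b_I)+\sum_{i<j}w_{ij}d_{ij}d_{ij}^\top,\qquad d_{ij}=(e_i-e_j)_I .$$
Finally, let $\Sigma=\operatorname{Cov}X(v,y^*)$. This matrix depends only on the law of the winner and the price.

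**Definition 1.** A market has *full support* if $v$ has a continuous density on $(0,\bar v)^n$ that lies between two positive constants.

Such a market satisfies SMO, has all $w^*_{ij}>0$, and has $\Sigma\succ0$ (Appendix B.1).

### 2.3 The Inference Problem

Fix $c\in\mathbb R^n$ and $c_0\in\mathbb R$. The target is
$$\psi(P)=c^\top y^*+c_0R_P(y^*),$$
and $\psi^\gamma$ is its value in the finite market. Up to known constants, this class includes log multipliers, log utilities and Nash social welfare in LFM, and revenue in FPPE. Let $g(w)\in\mathbb R^n$ be the unique solution of
$$b_ig_i+\sum_{j\neq i}w_{ij}(g_i-g_j)=-c_i\quad(i\in I),\qquad g_i=c_0\quad(i\notin I). \tag{2}$$
Set $\sigma(w)^2=g(w)^\top\Sigma g(w)$ and $\sigma_*=\sigma(w^*)$.

SMO places no modulus of continuity on the Hessian. Its natural uniform version asks only that the Hessian be stable at the scale of the sampling error.

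**Definition 2.** A sequence of markets $(Q_t)$ is *regular with limit $(P,w)$* if:

1. $Q_t\to P$ in total variation, and $P$ satisfies SMO and SCS.
2. For every $M$, $R_{Q_t}$ is eventually $C^2$ on the ball of radius $M/\sqrt t$ about $y^*(Q_t)$, and its tie weights converge to $w$ uniformly on that ball.

A fixed market satisfying SMO and SCS is regular with $w=w^*$. In general $w$ may differ from $w^*$. The usual full-data theory holds along all regular sequences.

**Proposition 1.** *Along a regular sequence with limit $(P,w)$, $\sqrt t(\psi^\gamma-\psi(Q_t))$ converges in distribution to $\mathcal N(0,\sigma(w)^2)$. The multinomial bootstrap that uses all bids estimates this law consistently.* Proof in B.1.

Our analyst sees $b$, $y^\gamma$ and $(p^\tau,x^\tau)_{\tau\le t}$. The analyst then audits at most $k=k_t\le t$ items, learning $v^\tau$ for each. Each choice may be randomized and may depend on everything seen so far.

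An interval $\mathcal C_t$ is *valid* if $\liminf\mathbb P(\psi(Q_t)\in\mathcal C_t)\ge1-\alpha$ along every regular sequence with $\sigma(w)>0$. It *guarantees half-length $\ell$ at $P$* if, under $P$, its length is at most $2\ell/\sqrt t$ with probability tending to one. Our question is the following.

> *Given the equilibrium and $k$ audits, what half-length can a valid interval guarantee at a given market?*

## 3 The Worst Case Is a Merger

For a partition $\Pi$ of the buyers, define $g^\Pi$ on each block $S$ by
$$g_i^\Pi=\begin{cases}-c(S)/b(S)&\text{if }S\subseteq I,\\ c_0&\text{otherwise,}\end{cases}\qquad i\in S,$$
and let
$$\bar\sigma^2=\max_\Pi\,(g^\Pi)^\top\Sigma g^\Pi. \tag{3}$$
One can read $\Pi$ as a merger in which each block pools its budgets and moves its multipliers together. A block containing an unpaced buyer has money left over, so its multipliers stay fixed.

**Theorem 1.** *Let $P$ satisfy SMO and SCS.*

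1. *We have $\sup_w\sigma(w)=\bar\sigma$, whether $w$ ranges over nonnegative or over positive weights.*
2. *If $P$ has full support, then $\sigma_*=\bar\sigma$ if and only if the numbers $-c_i/b_i$ for $i\in I$, together with $c_0$ when $I\ne[n]$, are all equal.*

Proof in B.2.

The exceptional targets in part 2 are, locally and up to additive constants, the multiples of the optimal EG value. In LFM this is Nash social welfare. So the known price-only inference for welfare extends to no other target in our class without a loss.

**Example 1 (One multiplier).** Take an LFM with independent uniform values on $[0,1]$ and $b_i=1/(n+1)$. Then $y^*=0$, $\mathbb EX_i^2=1/(n+2)$, and $w^*_{ij}=1/(n+1)$ by (6) below. For $\psi=y_1^*$, equation (2) gives $g=-(2,1,\dots,1)$, so $\sigma_*^2=1/(n+2)$.

If buyer 1 lies in a block of size $r$, the variance in (3) is $(n+1)^2/(r(n+2))-1$. This is largest at $r=1$, and
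$$\bar\sigma^2/\sigma_*^2=n^2+n-1 .$$
With eight buyers the factor is 71.

**Example 2 (Revenue).** Take an FPPE with the same values and odd $n$. Choose budgets so that buyer 1 has money left over and all other multipliers equal $1-\epsilon$. Let $\psi$ be revenue. As $\epsilon\to0$, we get $g\to(1,\frac12,\dots,\frac12)$ and $\sigma_*^2\to1/(4(n+2))$.

Here $g^\Pi$ is the indicator of buyer 1's block. A block of size $r$ gives the limit $r/(n+2)-r^2/(n+1)^2$, which is largest at $r=(n+1)/2$. Hence $\bar\sigma^2\to n/(4(n+2))$. This is more than $n/4$ times the value at $r=1$, which is what one gets by ignoring competition. Setting $w=0$ is therefore not a conservative shortcut.

## 4 Bootstrapping with Few Losing Bids

### 4.1 Failure of Every Bootstrap

We begin with fixed markets, the setting of Liao and Kroer (2024a). Let $\mathcal J$ be the limit law of $\sqrt t(\beta^\gamma-\beta^*)$.

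**Theorem 2.** *Let $P$ have full support, satisfy SCS, and have $I\neq\emptyset$. Let $k_t$ be bounded.*

1. *There is a full-support market $P'$, with the same multipliers and leftover budgets, such that no estimator of $\mathcal J$ is consistent at both $P$ and $P'$.*
2. *Suppose an interval centered at $\psi^\gamma$ has asymptotic coverage at least $1-\alpha$ in every fixed full-support market with SCS and $\sigma_*>0$. If it guarantees half-length $\ell$ at $P$, then $\ell\ge z\bar\sigma$.*

Proof in B.5.

### 4.2 A Lower Bound with Audits

**Theorem 3.** *Let $P$ have full support and satisfy SCS. Suppose a valid interval uses $k_t$ audits and guarantees half-length $\ell$ at $P$. Then $\ell\ge z\sigma_*$. If $\liminf k_t/\sqrt t<\infty$, then*
$$\ell\ge z\bar\sigma .$$
Proof in B.5.

The bound applies at each $P$ separately, even to an interval designed to be short at that one market.

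For both theorems we change the density of near-ties while preserving the population law of winners and prices. This makes the tie weights arbitrary. The difficulty is that the observed winners and prices are not independent draws from that law. They are evaluated at $y^\gamma$, which depends on the hidden bids, and some items are tied exactly. We compute the exact likelihood of the equilibrium (Lemma 2) and show that the likelihood ratio stays bounded in probability (Lemma 4).

### 4.3 Matching Procedures

Estimate $I$ by the set of buyers paced in the finite market, and let $\hat\Sigma$ be the empirical covariance of the observed payment vectors $p^\tau x^\tau$. The *merger interval* is
$$\psi^\gamma\pm\frac z{\sqrt t}\max_\Pi\big((g^\Pi)^\top\hat\Sigma g^\Pi\big)^{1/2}. \tag{4}$$
Equivalently, one bootstraps the mean of the scores $p^\tau(g^\Pi)^\top x^\tau$ for each $\Pi$ and keeps the largest standard error.

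If audits are available, audit the first $k$ items and put
$$\hat w_{ij}=\frac1{k\eta}\sum_{\tau\le k}\big[X_i(v^\tau,y^\gamma)-X_i(v^\tau,y^\gamma+\eta e_j)\big],\qquad i<j. \tag{5}$$
The *audit interval* is (4) with the maximum replaced by $(g(\hat w)^\top\hat\Sigma g(\hat w))^{1/2}$.

**Theorem 4.** *Let $P$ satisfy SMO and SCS.*

1. *The merger interval uses no audits, is valid, and guarantees every $\ell>z\bar\sigma$ at $P$.*
2. *If $k_t/\sqrt t\to\infty$ and $\eta=t^{-1/2}$, the audit interval is valid and guarantees every $\ell>z\sigma_*$ at $P$.*
3. *If $k_t\to\infty$ and $\eta=k_t^{-1/2}$, then $(\hat w,\hat\Sigma)\to(w^*,\Sigma)$ in probability in the fixed market $P$. Hence $\sigma_*$ and $\mathcal J$ are estimated consistently.*

Proof in B.6.

## 5 Future Directions

Our length criterion covers every interval whose rescaled length converges to a constant, as it does for the usual bootstrap and Wald intervals. If the rescaled length stays random, our bounds constrain only its upper tail, and we have not determined the optimal mean length. Degenerate buyers, and the efficient computation of (3) for large $n$, are also left open.

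## Appendix A. Related Work

**Inference in equilibrium models.** Central limit theorems and full-data local minimax bounds are due to Liao, Gao and Kroer (2023) and Liao and Kroer (2023, 2024b). The last paper also gives a closed form for the Hessian. Proposition 1 and the bound $\ell\ge z\sigma_*$ are routine extensions of that theory. Variance estimators in this literature, including those of Liao et al. (2024), use the valuations, assume a bid gap, or concern welfare. To our knowledge, no lower bound for inference from the equilibrium alone has been given.

**Unidentified variances.** Winners and prices do not identify a dependent value distribution. See Athey and Haile (2002), and Tsiatis (1975) for competing risks. Those results concern independent observations, and they do not cover a finite equilibrium.

Replacing an unidentified variance by its sharp upper bound is an idea from randomized experiments (Aronow, Green and Lee, 2014; Imbens and Menzel, 2021). The principle that coverage over a large class forces long intervals at each of its members appears in Low (1997).

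**Techniques.** Lemma 2 says that the equilibrium coarsens the sample at random, in the sense of Heitjan and Rubin (1991). The inequality $\sigma(w)\le\bar\sigma$ can also be deduced from the matrix-forest theorem (Chebotarev and Shamis, 1997). We use a rank-one update instead.

## Appendix B. Proofs

We use three standard results.

- **(F1) Convexity lemma** (Hjort and Pollard, 1993). Suppose random convex functions equal $G_t^\top u+\frac12u^\top Au+o_p(1)$ for each $u$, with $A\succ0$ and $G_t=O_p(1)$. Then the expansion is uniform on compact sets, and the minimizers equal $-A^{-1}G_t+o_p(1)$.
- **(F2) Maximal inequality** (van der Vaart, 1998, Example 19.7 and Corollary 19.35). Let functions $m_u$, indexed by $u\in\mathbb R^n$ with $\|u\|\le M$, be bounded by $C$ and $C$-Lipschitz in $u$. For i.i.d. $Z_\tau$, the mean of $\sup_u|t^{-1/2}\sum_\tau(m_u(Z_\tau)-\mathbb Em_u)|$ is bounded in terms of $C,M,n$.
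- **(F3) Local minimax theorem** (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose $\log(d\mathbb Q_{t,\theta}/d\mathbb Q_{t,0})=\theta N_t-\theta^2/2+o_p(1)$ for each real $\theta$, with $N_t$ asymptotically standard normal under $\mathbb Q_{t,0}$. Then any estimators $S_t$ and any $a>0$ satisfy
$$\sup_\theta\limsup_t\mathbb Q_{t,\theta}(|S_t-\theta|>a)\ge\mathbb P(|\mathcal N(0,1)|>a).$$

### B.1 Preliminaries and Proof of Proposition 1

Let $P$ have full support, with density $f$ extended by zero. Write $q=e^yv$ for the vector of bids, with coordinatewise multiplication. Differentiating the limits of the integral that defines $s_i$ gives
$$w_{ij}(y)=e^{-\sum_ly_l}\int_{F_{ij}}q_i^2\,f(e^{-y}q)\,dq_{-j},\qquad F_{ij}=\{q>0:\ q_i=q_j>q_l\text{ for }l\ne i,j\}. \tag{6}$$
To justify this, note that Fubini's theorem expresses increments of $-s_i$ in $y_j$ as integrals of the right side. The right side is positive, and it is continuous in $y$ by dominated convergence. Together with $s_i(y)=e^{y_i}s_i(y-y_i\mathbf 1)$, this shows that $R_P$ is $C^2$ everywhere. Also $\Sigma\succ0$, because every buyer wins with positive probability at a nonconstant price.

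**Lemma 1.** *Let $P$ satisfy SMO. There is a $C$ such that every law $Q$ with $\epsilon=\|\mathbb E_QX(v,y^*)-s(y^*)\|\le1/C$ has $\|y^*(Q)-y^*\|\le C\epsilon$.*

*Proof.* Use the variable $\beta$. The term $-\sum b_i\log\beta_i$ makes $H_Q$ strongly convex near $\beta^*$, uniformly in $Q$. At $\beta^*$, $H_Q$ has a subgradient within $C\epsilon$ of $\nabla H_P$. Optimality of $\beta^*$ for $H_P$ then gives, for nearby feasible $\beta$,
$$H_Q(\beta)-H_Q(\beta^*)\ge-C\epsilon\|\beta-\beta^*\|+\|\beta-\beta^*\|^2/C .$$
The claim follows by convexity. ∎

*Proof of Proposition 1.* Let $\Delta_\delta(v)$ be the largest distance from $X(v,y^*)$ to a subgradient of $y\mapsto\max_ie^{y_i}v_i$ at a point within $\delta$ of $y^*$. By SMO this function is $P$-almost surely differentiable at $y^*$. Dominated convergence and convergence in total variation give
$$\lim_{\delta\to0}\limsup_t\mathbb E_{Q_t}\Delta_\delta^2=0. \tag{7}$$
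Lemma 1 gives $y_t:=y^*(Q_t)\to y^*$. Spending converges by (7), so SCS implies that the paced set of $Q_t$ is eventually $I$.

Put $G_t=t^{-1/2}\sum_\tau(X(v^\tau,y_t)-\mathbb E_{Q_t}X(v,y_t))$, which is asymptotically $\mathcal N(0,\Sigma)$. For $u$ supported on $I$, let $\varepsilon_\tau$ be the change in the highest bid on item $\tau$ between $y_t$ and $y_t+u/\sqrt t$, minus $u^\top X(v^\tau,y_t)/\sqrt t$. By (7), $t\mathbb E\varepsilon_\tau^2\to0$. By regularity and (1), $t\mathbb E\varepsilon_\tau\to\frac12u_I^\top A(w)u_I$. The empirical objective therefore satisfies
$$t\big[H^\gamma(y_t+u/\sqrt t)-H^\gamma(y_t)\big]=G_t^\top u+\tfrac12u_I^\top A(w)u_I+o_p(1). \tag{8}$$
By (F1), its minimizer over such $u$ is $\hat u_I=-A(w)^{-1}G_{t,I}+o_p(1)$.

By (7), every subgradient of the empirical revenue at this minimizer tends to $s(y^*)$ in probability. With probability tending to one, buyers outside $I$ thus have leftover budget and the constraints of buyers in $I$ are inactive. The minimizer is then $y^\gamma$.

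By (8), the revenue error times $\sqrt t$ is $\mathbf 1^\top G_t+b^\top\hat u+o_p(1)$. Equation (2) says that $g_I=c_0\mathbf 1-A(w)^{-1}(c+c_0b)_I$. Hence
$$\sqrt t\,(\psi^\gamma-\psi(Q_t))=g(w)^\top G_t+o_p(1). \tag{9}$$

For multinomial weights $W$, the conditional variance of $\sum(W_\tau-1)\varepsilon_\tau$ is at most $\sum\varepsilon_\tau^2=o_p(1)$. So (8) and (9) hold for the resample with $G_t+G_t^b$ in place of $G_t$, where $G_t^b=t^{-1/2}\sum(W_\tau-1)X(v^\tau,y_t)$. By the Lindeberg theorem, $G_t^b$ is conditionally asymptotically $\mathcal N(0,\Sigma)$. ∎

### B.2 Proof of Theorem 1

*Part 1.* Add $\omega$ to a single weight $w_{ij}$. Write $A=A(w)$, $d=d_{ij}$ and $g=g(w)$. By the Sherman–Morrison formula, $g_I$ becomes
$$g_I-\frac{\omega}{1+\omega\,d^\top A^{-1}d}\,(g_i-g_j)\,A^{-1}d. \tag{10}$$
Thus $g$ moves monotonically along a line as one weight varies. Since $g^\top\Sigma g$ is convex, its maximum over an interval of values of that weight occurs at an endpoint. Treating the weights one at a time gives
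$$\sigma(w)\le\max_E\sigma(N\mathbf 1_E)\qquad\text{for all }N\ge\max_{i<j} w_{ij},$$
where $E$ ranges over graphs on $[n]$.

By (2), $g(N\mathbf 1_E)$ minimizes
$$\sum_{i\in I}b_i(g_i+c_i/b_i)^2+N\sum_{ij\in E}(g_i-g_j)^2$$
subject to $g_i=c_0$ outside $I$. As $N\to\infty$, it converges to the minimizer of the first sum among feasible vectors that are constant on the components of $E$. That minimizer is $g^\Pi$, where $\Pi$ is the partition into components.

This proves $\sigma(w)\le\bar\sigma$. Every partition arises from some $E$, so the supremum equals $\bar\sigma$. Positive weights suffice by continuity.

*Part 2.* Suppose $\sigma_*=\bar\sigma$. Each $w^*_{ij}$ is positive and can be moved in both directions. If $g_i\ne g_j$, then $d_{ij}\neq0$, and (10) places $g(w^*)$ in the interior of a segment of attainable vectors. The strictly convex function $g^\top\Sigma g$ cannot be maximal there. So $g(w^*)$ is constant, and (2) gives the stated condition.

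Conversely, under that condition a single constant vector solves (2) for every $w$. ∎

### B.3 The Likelihood of an Equilibrium

For an item with a unique highest bidder $i$ at $y$, put $o_y(v)=(i,v_i)$. Given $o_y(v)=(i,a)$, the losing values $v_{-i}$ range over the box
$$B_y(i,a)=\prod_{j\ne i}\big(0,\min\{\bar v,ae^{y_i-y_j}\}\big).$$
Let $T$ be the set of items whose highest bid at $y^\gamma$ is tied. The *record* $\mathcal O$ consists of $T$, the full vectors $v^\tau$ for $\tau\in T$, and the pairs $o^\tau=o_{y^\gamma}(v^\tau)$ for $\tau\notin T$.

**Lemma 2.** *Let the items have a density $f$. Almost surely $|T|\le n-1$, and the record determines the observed equilibrium. With respect to counting and Lebesgue measure, the record has density*
$$\mathbf 1_{\mathcal U}(\mathcal O)\prod_{\tau\in T}f(v^\tau)\prod_{\tau\notin T}\int_{B_{y^\gamma}(o^\tau)}f, \tag{11}$$
*where the set $\mathcal U$ does not depend on $f$ and each integral holds the winning value fixed. Given the record, the losing vectors of the untied items are independent, with densities proportional to $f$ on their boxes.*

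*Proof.* From a candidate record, form the reduced market in which all unlisted values are zero. Let $\mathcal U$ be the set of candidates whose reduced market has an equilibrium $y(\mathcal O)$ at which every item of $T$ is tied.

Take a sample that agrees with the candidate on its listed values. Suppose that at some $y$ all unlisted bids lose strictly. Then the full and reduced objectives coincide near $y$. Both are convex, so $y$ minimizes one if and only if it minimizes the other.

Apply this at $y^\gamma$ and at $y(\mathcal O)$. It shows that the sample has record $\mathcal O$ if and only if $\mathcal O\in\mathcal U$ and each unlisted vector lies in $B_{y(\mathcal O)}(o^\tau)$. In that case $y^\gamma=y(\mathcal O)$. The samples with a given record thus form a product of boxes. Fubini's theorem gives (11) and the conditional independence.

Finally, join each tied item to its highest bidders. In FPPE, identify all buyers with $y_i^\gamma=0$. A cycle in this graph forces a product of ratios of distinct value coordinates to equal one, which has probability zero. So the graph is a forest, and $|T|\le n-1$. Two equilibrium allocations would differ by a circulation of money on this forest. Hence the allocation is unique, and the record determines it. ∎

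We may therefore give the analyst the whole record. The *transcript* consists of the record, the analyst's random seed and the audit results.

### B.4 Markets That Cannot Be Told Apart

Fix a full-support market $P$ with density $f$, and fix positive weights $w'$. For $y$ near $y^*$, every side of $B_y(i,a)$ lies between $a/C$ and $Ca$. We use two consequences, both uniform in $(i,a)$.

- **(B1)** Given $o_y(v)=(i,a)$, the probability that some losing bid exceeds $1-\delta$ times the price is at most $C\delta$. The probability that all losing bids are below a quarter of the price is at least $1/C$.
- **(B2)** The symmetric difference of $B_y(i,a)$ and $B_{y'}(i,a)$ has at most $C\|y-y'\|$ times the volume of either box.

Let $\pi_i(v)$ be buyer $i$'s bid divided by the price, both at $y^*$. Let $\pi_{(2)}$ be the second largest of these ratios. For small $h>0$, define
$$\chi_i=\Big(1-\frac{1-\pi_i}h\Big)_+,\qquad \zeta=\prod_{i<j}\Big(\frac{w'_{ij}}{w^*_{ij}}\Big)^{\chi_i\chi_j},\qquad \xi=(1-2\pi_{(2)})_+,$$
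$$\rho=\zeta-\frac{\mathbb E_P[\zeta-1\mid o_{y^*}]}{\mathbb E_P[\xi\mid o_{y^*}]}\,\xi .$$
The factor $\zeta$ reweights close auctions. The second term compensates using auctions that are won by a wide margin. Let $P_h$ have density $f\rho$.

**Lemma 3.** *There is an $h_0>0$ such that the following hold for $h\le h_0$, with $C$ independent of $h$.*

1. *$P_h$ has full support, $1/C\le\rho\le C$, and $|\rho-1|\le C\,\mathbf 1\{\pi_{(2)}>1-h\}+Ch$. In particular, $P_h\to P$ in total variation as $h\to0$.*
2. *The law of $o_{y^*}(v)$ is the same under $P_h$ and $P$. So are $y^*$, the leftover budgets, $\Sigma$ and $\psi$.*
3. *If $h\to0$ and $\|y-y^*\|=o(h)$, the tie weights of $P_h$ at $y$ converge to $w'$.*

*Proof.* The function $\zeta$ is continuous, lies between positive constants, and equals one unless $\pi_{(2)}>1-h$. By (B1), the coefficient of $\xi$ is $O(h)$ uniformly. This coefficient is continuous in the winning value, and $\xi$ vanishes near ties, so $\rho$ is continuous. By construction $\mathbb E_P[\rho\mid o_{y^*}]=1$. This proves part 1 and the first claim of part 2.

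Spending at $y^*$ is therefore unchanged, so $y^*$ still satisfies the optimality conditions. The rest of part 2 follows.

For part 3, fix $q\in F_{ij}$ and evaluate at $v=e^{-y}q$. Then $\pi_i$ and $\pi_j$ are $1-o(h)$, while every other $\chi_l$ is eventually zero. Hence $\rho\to w'_{ij}/w^*_{ij}$. Apply dominated convergence in (6). ∎

**Lemma 4.** *Suppose $t^{-1/2}\le h_t\le h_0$ and $k_th_t=O(1)$. For any audit strategy, transcript events whose probabilities vanish under $P$ also have vanishing probabilities under $P_{h_t}$.*

*Proof.* Let $L$ be the likelihood ratio of the transcript. For every event $E$ and every $K$,
$$\mathbb P_{P_{h_t}}(E)\le\mathbb P_{P_{h_t}}(L>K)+K\,\mathbb P_P(E).$$
So it suffices to show that $L=O_p(1)$ under $P_{h_t}$. By Lemmas 1 and 3, $y^\gamma-y^*=O_p(t^{-1/2})$. We may therefore work on the event that $y^\gamma$ lies in the ball $\mathbb B$ of radius $M/\sqrt t$ about $y^*$, with constants depending on $M$.

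Put $r_y(o)=\mathbb E_P[\rho\mid o_y=o]$, and let $\mathcal A$ be the set of audited untied items. By Lemma 2, $L=L_1L_2$ with
$$L_1=\prod_{\tau\in T}\rho(v^\tau)\prod_{\tau\notin T}r_{y^\gamma}(o^\tau),\qquad L_2=\prod_{\tau\in\mathcal A}\frac{\rho(v^\tau)}{r_{y^\gamma}(o^\tau)} .$$
The audit choices contribute no factor, since they are functions of the preceding transcript.

*Step 1: the record.* Write $D_y=r_y-1$. We have $D_{y^*}=0$, and (B2) gives $|D_y(o)-D_{y'}(o)|\le C\|y-y'\|$. Thus $|D_y|\le C/\sqrt t$ on $\mathbb B$.

An item is tied somewhere in $\mathbb B$ with probability $O(t^{-1/2})$, since the densities are bounded. For every other item, $o_y=o_{y^*}$ throughout $\mathbb B$. The $O_p(\sqrt t)$ exceptional items each contribute $O(t^{-1/2})$ to a sum of $D$'s. Using $|T|<n$ and $\log r\le r-1$, we obtain
$$\log L_1\le\sup_{y\in\mathbb B}\sum_{\tau=1}^tD_y\big(o_{y^*}(v^\tau)\big)+O_p(1). \tag{12}$$

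The pairs $o_{y^*}(v^\tau)$ are i.i.d., with the same law in both markets. For fixed $y$ we have $\mathbb E_PD_y(o_y(v))=\mathbb E_P\rho-1=0$. Replacing $o_y$ by $o_{y^*}$ changes a quantity of size $O(t^{-1/2})$ on an event of probability $O(t^{-1/2})$. So each summand in (12) has mean $O(1/t)$, uniformly on $\mathbb B$.

By (F2) applied to $m_u=\sqrt t\,D_{y^*+u/\sqrt t}$, the supremum of the centered sum is $O_p(1)$. Hence $L_1=O_p(1)$.

*Step 2: the audits.* Condition on the transcript so far, and suppose the next audit selects a new untied item with pair $o$. By Lemma 2, its losing values still have their conditional law on $B_{y^\gamma}(o)$. Under $P_{h_t}$, the next factor of $L_2$ therefore has conditional mean
$$1+\frac{\operatorname{Var}_P(\rho\mid o_y=o)}{r_y(o)^2}\qquad\text{at }y=y^\gamma .$$
If $\pi_{(2)}>1-h_t$ and $y\in\mathbb B$, then some losing bid at $y$ exceeds $1-Ch_t$ times the price, because $h_t\ge t^{-1/2}$. By (B1) and Lemma 3, the displayed mean is at most $1+Ch_t$. Consequently
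$$\mathbb E[L_2\mid\mathcal O]\le(1+Ch_t)^{k_t}=O(1),$$
and $L_2=O_p(1)$. ∎

### B.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Since $k_t$ is bounded, Lemma 4 applies with a fixed $h$.

For part 1, take $w'=2w^*$ and $P'=P_h$ with $h$ small. By Lemma 3, the two markets share $\Sigma$ but have different matrices $A$. By B.1, the limit covariance of $\sqrt t(y^\gamma-y^*)_I$ is $V=A^{-1}\Sigma_{II}A^{-1}$. This determines $A$, because $\Sigma_{II}^{1/2}A^{-1}\Sigma_{II}^{1/2}$ is the positive square root of $\Sigma_{II}^{1/2}V\Sigma_{II}^{1/2}$. So the two laws $\mathcal J$ differ. By Lemma 4, an estimator that converges to $\mathcal J(P)$ under $P$ does so under $P'$ as well.

For part 2, take any positive $w'$ with $\sigma(w')>0$. By Lemma 4 the interval guarantees half-length $\ell$ at $P_h$. Coverage at $P_h$ and Proposition 1 give $\ell\ge z\sigma_*(P_h)$. Letting $h\to0$ gives $\ell\ge z\sigma(w')$. Now apply Theorem 1. ∎

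*Proof of Theorem 3.* Suppose $k_t=O(\sqrt t)$ along a subsequence, and take all limits of probabilities along it. Fix positive weights $w'$ with $\sigma(w')>0$.

*Step 1: a regular sequence on which the interval is short.* For each fixed $M\ge1$, Lemma 4 applies with $h_t=M/\sqrt t$. So the probability that the length exceeds $2\ell/\sqrt t$ vanishes under $P_{M/\sqrt t}$. By a diagonal argument, it also vanishes under $Q_t=P_{M_t/\sqrt t}$ for some $M_t\to\infty$ with $M_t\le t^{1/4}$. By Lemma 3, $(Q_t)$ is regular with limit $(P,w')$.

*Step 2: local alternatives.* Take a bounded continuous function $\varphi$ with $\operatorname{Var}_P\varphi=1$ and
$$\kappa:=\operatorname{Cov}_P\big(\varphi,\ g(w')^\top X(v,y^*)\big)>0 .$$
Bounded continuous functions are dense in $L^2(P)$, so $\kappa$ can be made arbitrarily close to $\sigma(w')$. For real $\theta$ and large $t$, define
$$dQ_{t,\theta}=\big(1+\theta(\varphi-\mathbb E_{Q_t}\varphi)/\sqrt t\big)\,dQ_t .$$
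By Lemma 1, the equilibrium of $Q_{t,\theta}$ lies within $O(t^{-1/2})$ of $y^*$. By (6), the tilt multiplies tie weights by $1+O(t^{-1/2})$. Lemma 3 then shows that $(Q_{t,\theta})$ is regular with limit $(P,w')$.

The $t$-fold product laws have the likelihood expansion in (F3). In particular they are contiguous to the product of $Q_t$, so the length bound of Step 1 holds for every $\theta$.

By (9) and Le Cam's third lemma, $\sqrt t(\psi^\gamma-\psi(P))$ is asymptotically $\mathcal N(\kappa\theta,\sigma(w')^2)$ under $Q_{t,\theta}$. Comparing this with Proposition 1 gives
$$\sqrt t\,\big(\psi(Q_{t,\theta})-\psi(P)\big)\to\kappa\theta .$$

*Step 3: conclusion.* Let $m_t$ be the midpoint of the interval, chosen arbitrarily if the interval is empty or unbounded. Put $S_t=\sqrt t(m_t-\psi(P))/\kappa$. Validity and the length bound imply, for all $\theta$ and all $\ell'>\ell$,
$$\limsup_t\mathbb P_{Q_{t,\theta}}\big(|S_t-\theta|>\ell'/\kappa\big)\le\alpha .$$
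By (F3), $\ell'\ge z\kappa$. Hence $\ell\ge z\sigma(w')$, and Theorem 1 gives $\ell\ge z\bar\sigma$.

For arbitrary $k_t$, Steps 2 and 3 with $Q_t=P$ and $w'=w^*$ give $\ell\ge z\sigma_*$. ∎

### B.6 Proof of Theorem 4

Consider a regular sequence with limit $(P,w)$. By B.1, the estimated paced set equals $I$ with probability tending to one. Each $p^\tau x^\tau$ is a subgradient of the highest bid at $y^\gamma$, so (7) gives $\hat\Sigma\to\Sigma$ in probability. Part 1 now follows from Proposition 1 and $\sigma(w)\le\bar\sigma$.

For parts 2 and 3 it remains to show that $\hat w\to w$. In both cases $\eta\to0$, $\eta\ge t^{-1/2}$ and $k\eta\to\infty$. Moreover, the Hessian (1) converges uniformly on $O(\eta)$-neighborhoods of $y_t$ to a matrix $\mathcal H$ with $\mathcal H_{ij}=-w_{ij}$ for $i\neq j$. Fix $i$ and put
$$Z_t(u)=\frac1{k\eta}\sum_{\tau\le k}\big[X_i(v^\tau,y_t+\eta u)-X_i(v^\tau,y_t)\big].$$
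Then $\mathbb EZ_t(u)\to(\mathcal Hu)_i$.

Change one coordinate of $y$ at a time and use the monotonicity of $X_i$. This shows that each summand has mean absolute value $O(\eta)$. The summands are bounded, so $\operatorname{Var}Z_t(u)=O(1/(k\eta))\to0$.

The function $Z_t$ is monotone in each coordinate, and its limit is continuous. Comparison with a finite grid therefore gives uniform convergence in probability on compact sets. Since $\hat u=(y^\gamma-y_t)/\eta=O_p(1)$,
$$\hat w_{ij}=Z_t(\hat u)-Z_t(\hat u+e_j)\to w_{ij}\quad\text{in probability}.$$
Finally, $g(w)$ is continuous in $w$. Given $I$, the law $\mathcal J$ is a centered normal law whose covariance is continuous in $(y^*,\Sigma,w)$. ∎
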